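# Sign-Preserving Vibrational Control of Oscillator Networks: The Optimal Synchronization Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes synchrony by adding zero-mean periodic signals to coupling strengths. Existing designs use amplitudes so large that the couplings change sign. We ask what can be achieved when the couplings must stay nonnegative. For $n$ identical Kuramoto oscillators on any strongly connected weighted digraph, we determine the supremum of the local asymptotic synchronization rate over all such vibrations, of arbitrary period. It is given by a cut formula. If the weights and the vibrations are required to be symmetric, the supremum is instead the mean of the Laplacian eigenvalues $\lambda_2,\dots,\lambda_\kappa$. Both formulas depend on an index $\kappa$, which is $2$ for paths, $3$ for cycles, $n-1$ for other bipartite graphs, and $n$ for all remaining graphs. We deduce a sufficient condition for stabilizing cluster synchronization, and an exact condition when the oscillators of each cluster receive a common external input.

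**Index Terms:** Vibrational Control, Cluster Synchronization, Temporal Networks, Compound Matrices

## I. Introduction

Synchronization patterns often have to be restored in systems whose states cannot be measured. Motivated by deep brain stimulation, Qin, Nobili, Bassett, and Pasqualetti [1] showed that open-loop, zero-mean vibrations of the couplings can stabilize cluster synchronization in Kuramoto networks. The vibrations work by making synchrony within each cluster more robust.

Their inputs have amplitude of order $1/\varepsilon$ for a small $\varepsilon$. In the example of [1], an amplitude of $100$ is applied to a cluster whose Jacobian entries are at most $0.4$ in modulus. Each vibrated link is therefore strongly repulsive about half of the time. Many physical links, such as conductances or excitatory synapses, can be strengthened or blocked but cannot be reversed. This leads to our question: *how fast can a cluster be made to synchronize by zero-mean vibrations that never make a coupling negative?*

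**Related work.** The designs in [1]–[3] rely on large, fast vibrations and impose no sign constraint. Fast vibrations of bounded amplitude average out [4]. Masuda, Klemm, and Eguíluz [5] compared an undirected temporal network with its time average. They found slower diffusion for random edge sequences, and asserted that no ordering is faster, by appeal to a two-factor inequality from [6]. Edge orderings were optimized numerically in [7]. Zhang and Strogatz [8] designed temporal networks that outperform static ones by using the curvature of the master stability function, which vanishes for phase oscillators. We know of no earlier formula for the best rate with prescribed mean weights.

The closest mathematical precedent is due to Bochi and Morris [9]. They showed that small *perturbations* of a set of matrices can equalize growth rates up to the first index of domination. We use the same principle, but cannot perturb the generators and must respect a budget on every edge. Our four graph classes come from parity obstructions like those in Wilson's graph puzzles [10]. We also use the positivity of compound systems on paths and cycles [11], [12], a logarithmic averaging argument of the type in [13], and the observation that directed trees have equal nonzero Laplacian eigenvalues [14].

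**Paper contributions.** First, we find the optimal rate of every strongly connected cluster when each directed edge is vibrated separately, as in [1]. Second, we find it for symmetric weights and symmetric vibrations. This shows that the slowdown principle of [5] holds for all symmetric schedules exactly when $\lambda_2=\lambda_\kappa$. Third, we derive stabilizability conditions for cluster synchronization, which are exact under common external inputs. All results are local and asymptotic, and the period is unrestricted.

**Notation.** The all-ones vector is $\mathbf 1$, the spectral radius is $\rho$, and the $p$th exterior power is $\wedge^p$. If $A\in\mathbb R^{n\times n}$ preserves $\mathbb R\mathbf 1$, then $[A]$ is the induced map on $H=\mathbb R^n/\mathbb R\mathbf 1$. An eigenvalue is *dominant* if it is simple and strictly largest in modulus.

## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

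Consider
$$\dot\theta_i=\omega_i+\sum_j\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i),\tag{1}$$
where $w_{ij}\ge0$ and $w_{ii}=0$. There is an edge from $j$ to $i$ when $w_{ij}>0$. The nodes are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_r$, and $\mathcal M$ is the manifold on which the phases agree within each cluster.

**Assumption 1.** Each $\mathcal P_k$ has at least two nodes, induces a strongly connected digraph, and has a common natural frequency $\Omega_k$. For $\ell\ne k$, the sum $b_{k\ell}=\sum_{j\in\mathcal P_\ell}w_{ij}$ is the same for all $i\in\mathcal P_k$.

We call $\mathcal M$ *exponentially stable* if there are $C,c>0$ such that $\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-ct}\operatorname{dist}(\theta(0),\mathcal M)$ for all $\theta(0)$ near $\mathcal M$.

### B. Sign-Preserving Vibrational Control

**Definition 1.** A vibration $v$ is *admissible* if it is piecewise continuous and periodic, has zero mean, is supported on existing intra-cluster edges, and satisfies
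$$a_{ij}(t):=w_{ij}+v_{ij}(t)\ge0 .$$
It is *reciprocal* if, in addition, $a_{ij}(t)=a_{ji}(t)$ within clusters. This requires symmetric intra-cluster weights.

**Objective:** Find the best synchronization rate that admissible, or reciprocal, vibrations can give a cluster, and use it to stabilize $\mathcal M$.

## III. Preliminary

Until Section V, we consider one isolated cluster with node set $\mathcal V=\{1,\dots,n\}$.

### A. Graph-theoretical Notations

Let $d_i=\sum_jw_{ij}$ and $L=\operatorname{diag}(d_i)-[w_{ij}]$. For $X\subseteq\mathcal V$, put
$$\operatorname{in}(X)=\sum_{i\in X,\,j\notin X}w_{ij},\qquad w(X)=\sum_{i,j\in X}w_{ij}.$$
For $1\le p\le n$, define
$$h(p)=\min\Big\{\sum_{q=1}^p\operatorname{in}(X_q):\ X_1,\dots,X_p\subseteq\mathcal V\text{ nonempty and disjoint}\Big\}.$$
The sets need not cover $\mathcal V$. Note that $h(1)=0$ and $h(n)=\operatorname{tr}L$. Let $\hat h$ be the largest convex function on $\{1,\dots,n\}$ with $\hat h\le h$.

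Let $G$ be the underlying simple undirected graph. Its *index* is
$$\kappa=\begin{cases}2,&G\text{ is a path},\\ 3,&G\text{ is a cycle},\\ n-1,&G\text{ is any other bipartite graph},\\ n,&\text{otherwise}.\end{cases}$$

A *branching* is a spanning forest in which each node has at most one incoming edge. Its *roots* are the nodes with none.

### B. Incremental Dynamics

Linearizing (1) at synchrony gives
$$\dot x=-L(t)x,\qquad L(t)=\sum_{i,j}a_{ij}(t)L_{ij},\qquad L_{ij}=e_i(e_i-e_j)^\top.\tag{2}$$
Let $\Phi$ be the transition matrix over one period $T$. It is stochastic and invertible. Put $\mu_1=1$, and let $\mu_2,\dots,\mu_n$ be the eigenvalues of $[\Phi]$ in order of nonincreasing modulus. Phase differences decay at the *rate*
$$\gamma=-T^{-1}\log|\mu_2|.$$
This rate serves as a coordinate-free counterpart of the robustness measure in [1]. We write $\gamma^*$ and $\gamma^*_{\rm rec}$ for its suprema over admissible and reciprocal vibrations.

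The *profile* of a vibration is
$$\Gamma_p=-T^{-1}\log\rho(\wedge^p\Phi)=-T^{-1}\log|\mu_1\cdots\mu_p|,\qquad 1\le p\le n.$$
It is convex and nondecreasing, with $\Gamma_1=0$, $\Gamma_2=\gamma$, and $\Gamma_n=\operatorname{tr}L$.

A *schedule* is a piecewise continuous choice of nonnegative weights on the existing edges over a finite time interval. Its *cost* is the vector $(\int a_{ij}\,dt)$. Compressing time and multiplying the weights by the same factor changes neither the cost nor the transition matrix. Hence any schedule of cost $Tw$ can be rescaled to one period of an admissible $T$-periodic vibration.

## IV. Optimal Rates: General Results

### A. The Two Formulas

**Theorem 1 (Independent vibrations).** For every strongly connected weighted digraph with $n\ge2$,
$$\gamma^*=\frac{\hat h(\kappa)}{\kappa-1}.$$

For a path, this equals $\min_{p\ge2}h(p)/(p-1)$. For $\kappa=n$, it equals $\operatorname{tr}L/(n-1)$. By Liouville's formula, even sign-changing zero-mean vibrations cannot exceed the latter value, so the sign constraint then costs nothing in rate. For $\kappa=n-1$, the formula becomes (see Appendix C)
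$$\gamma^*=\frac{1}{n-2}\Big(\operatorname{tr}L-\max\Big\{\max_i d_i,\ \max_{|X|\ge2}\frac{w(X)}{|X|-1}\Big\}\Big).\tag{3}$$

**Theorem 2 (Reciprocal vibrations).** Suppose that the weights are symmetric and $G$ is connected. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. Then
$$\gamma^*_{\rm rec}=\frac{\lambda_2+\dots+\lambda_\kappa}{\kappa-1}.$$
For every $\varepsilon>0$, the supremum is unchanged if one requires $-w_{ij}\le v_{ij}(t)\le\varepsilon w_{ij}$.

Thus reciprocal vibrations can improve on the static rate $\lambda_2$ if and only if $\lambda_2<\lambda_\kappa$. They never help a path, whatever its weights. When they do help, almost no amplification is needed, and the time average of $|v_{ij}|$ can be kept at most $2\varepsilon w_{ij}$.

### B. Balancing the Modes

The idea is to let a slowly decaying mode occasionally trade places with a faster one. A continuity argument produces such an exchange whenever some schedule reverses the orientation of the slow subspace. The first lemma supplies these reversals below the index $\kappa$.

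**Lemma 1 (Sign reversal).** Let $2\le p<\kappa$ and $F(A)=\wedge^{p-1}[A]$. For every nonzero vector $\xi$ and nonzero linear functional $\eta$ on $\wedge^{p-1}H$, some schedule has a transition matrix $R$ with $\eta F(R)\xi<0$. If the weights are symmetric, the schedule can be chosen reciprocal.

**Lemma 2 (Balancing).** Let $\varepsilon\in(0,\infty]$. Let $\mathcal U$ consist of all admissible vibrations, or all reciprocal vibrations, for which $\sup_t v_{ij}(t)/w_{ij}<\varepsilon$ on every edge. Then
$$\sup_{\mathcal U}\gamma=\frac1{\kappa-1}\sup_{\mathcal U}\Gamma_\kappa .$$

At the index $\kappa$ itself, the exterior power of (2) is a positive system. This allows us to compute the right-hand side.

**Lemma 3 (Upper bounds).** Every admissible vibration satisfies $\Gamma_\kappa\le\hat h(\kappa)$. Every reciprocal vibration satisfies $\Gamma_\kappa\le\lambda_2+\dots+\lambda_\kappa$.

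**Lemma 4 (Switching among branchings).** The supremum of $\Gamma_\kappa$ over admissible vibrations is at least $\hat h(\kappa)$.

The proofs are in Appendices A–D. Theorem 1 follows from Lemmas 2–4 with $\varepsilon=\infty$. Theorem 2 follows from Lemmas 2 and 3, because $v=0$ already has $\Gamma_\kappa=\lambda_2+\dots+\lambda_\kappa$.

**Remark 1.** We do not claim that the suprema are attained, and we give no general bound on the period. Reciprocal vibrations also cannot remove the initial transient. Start (2) at a unit eigenvector $u$ for $\lambda_2$. Completing the square gives $\frac{d}{dt}\|x-u\|^2\le\frac12u^\top L(t)u$. Hence $\|x(t)\|\ge1-\sqrt{\lambda_2t/2}$ whenever $t$ is a multiple of the period.

## V. Stabilization of Cluster Synchronization

We return to the full network. On $\mathcal M$, the cluster phases obey
$$\dot\psi_k=\Omega_k+\sum_{\ell\ne k}b_{k\ell}\sin(\psi_\ell-\psi_k),$$
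regardless of the vibration. Modulo vectors that are constant on each cluster, the linearization along such a solution is
$$\dot x=\big(-\operatorname{blkdiag}([L^{(1)}(t)],\dots,[L^{(r)}(t)])+N(\psi(t))\big)x,\tag{4}$$
where $L^{(k)}(t)$ is the Laplacian of cluster $k$ and $N$ collects the inter-cluster terms.

Let $\Xi(t)$ be the transition matrix of $\dot x=N(\psi(t))x$, and define
$$\chi=\lim_{t\to\infty}\frac1t\sup_{\psi(0)}\log\|\Xi(t)\|,\qquad 
\chi_k=\lim_{t\to\infty}\frac1t\sup_{\psi(0)}\int_0^t-\sum_{\ell\ne k}b_{k\ell}\cos(\psi_\ell-\psi_k)\,ds.$$
The limits exist by subadditivity. Let $\gamma_k^*$ be the value given by Theorem 1 for cluster $k$.

**Theorem 3.** Suppose that Assumption 1 holds.

(i) If $\min_k\gamma_k^*>\chi$, then some admissible vibration makes $\mathcal M$ exponentially stable.

(ii) Suppose that each cluster receives a common external input, that is, $w_{ij}=w_{i'j}$ for all $i,i'\in\mathcal P_k$ and $j\notin\mathcal P_k$. Then such a vibration exists if and only if $\gamma_k^*>\chi_k$ for every $k$.

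For symmetric intra-cluster weights, both statements hold for reciprocal vibrations, with $\gamma_k^*$ taken from Theorem 2.

The proof is in Appendix E.

## VI. Examples

For bidirectional networks with unit weights, the theorems give the following values.

| Graph | No vibration | $\gamma^*_{\rm rec}$ | $\gamma^*$ |
|---|---|---|---|
| Path | $2-2\cos\frac{\pi}{n}$ | $2-2\cos\frac{\pi}{n}$ | $2$ |
| Cycle | $2-2\cos\frac{2\pi}{n}$ | $2-2\cos\frac{2\pi}{n}$ | $\frac{2n}{n-1}$ |
| Tree of maximum degree $\Delta\ge3$ | $\lambda_2$ | $\frac{2n-2-\lambda_n}{n-2}$ | $\frac{2n-2-\Delta}{n-2}$ |
| Non-bipartite, $d$-regular, $d\ge3$ | $\lambda_2$ | $\frac{dn}{n-1}$ | $\frac{dn}{n-1}$ |

On the path, a square wave approaches $\gamma^*$. Give the forward edges weight $2$ and the backward edges weight $0$ for half a period, and then exchange their roles. In the coordinates $x_{i+1}-x_i$, the transition matrix is $e^{-2T}e^{TZ^\top}e^{TZ}$, where $Z$ is the nilpotent shift of size $n-1$. For $T\ge n$,
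$$\gamma=2-\frac2T\log\|e^{TZ}\|\ \ge\ 2-\frac2T\log\sum_{j=0}^{n}\frac{T^j}{j!}\ \ge\ 2-\frac{2n}{T}\log\frac{eT}{n}.$$
So $T=10n$ gives $\gamma>4/3$ for every $n$, whereas the static rate is about $\pi^2/n^2$.

Now take two such paths as clusters, with ten nodes each and equal natural frequencies. Give every inter-cluster pair the weight $b/10$. Then $\chi_1=\chi_2=b$, attained in antiphase. Without vibration, $\mathcal M$ is exponentially stable exactly when $b<2-2\cos(\pi/10)\approx0.098$. Reciprocal vibrations cannot raise this threshold, and independent vibrations raise it to exactly $2$. Adding the undirected edge $\{1,3\}$ to each cluster, with any positive weight, makes $\kappa=10$ and raises the reciprocal threshold above $2$.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal S$ be the semigroup of transition matrices of all schedules, or of all reciprocal schedules. Its closure $\bar{\mathcal S}$ is also a semigroup.

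*Step 1: $F(\mathcal S)$ is irreducible.* Let $E\subseteq\wedge^{p-1}H$ be an invariant subspace. The matrices $A$ with $A\mathbf 1=0$ such that $F(e^{tA})$ preserves $E$ for all $t$ form a Lie algebra.

In the reciprocal case, this algebra contains $L_{ij}+L_{ji}$ for each edge of $G$. In the independent case, it contains $L_{ij}$ whenever $w_{ij}>0$. For distinct $i,j,l$,
$$L_{ij}L_{jl}-L_{jl}L_{ij}=L_{ij}-L_{il},$$
so strong connectivity puts every $L_{ij}$ in the algebra.

In both cases, then, $F(I-\alpha(L_{ij}+L_{ji}))$ preserves $E$ for each edge of $G$ and $0\le\alpha<1/2$. This map is affine in $\alpha$, since $L_{ij}+L_{ji}$ has rank one. Taking $\alpha=1$ shows that the transposition of $i$ and $j$ preserves $E$. These transpositions generate the symmetric group, and the exterior powers of its standard representation $H$ are irreducible [15, Prop. 3.12]. So $E$ is zero or the whole space.

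*Step 2: reduction.* It suffices to find a projection $Q\in\bar{\mathcal S}$ of rank $p$ and a matrix $Y\in\bar{\mathcal S}$ such that
$$\delta:=\det(QY|_{\operatorname{ran}Q})<0.\tag{5}$$
Indeed, both matrices fix $\mathbf 1$, so $F(Q)$ has rank one and $F(QYQ)=\delta F(Q)$. By Step 1, there are $A,B\in\mathcal S$ with $F(QA)\xi\ne0$ and $\eta F(BQA)\xi\ne0$. One of $\eta F(BQA)\xi$ and $\eta F(BQYQA)\xi$ is negative. A nearby element of $\mathcal S$ gives $R$.

Since $2\le p<\kappa$, one of the following holds:

- (a) some node $c$ has three neighbors $c_1,c_2,c_3$ in $G$, and $p\le n-2$;
- (b) $G$ is a cycle and $p=2$;
- (c) $G$ contains a cycle of odd length $m$, and $p=n-1$.

*Step 3: reciprocal schedules.* Given a partition of $G$ into connected blocks, activate the edges inside the blocks for a long time. This shows that the orthogonal projection onto block-constant vectors belongs to $\bar{\mathcal S}$.

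In case (a), take a spanning tree containing the three edges $cc_i$. Delete these edges and $p-2$ of the other $n-4$ tree edges. Let $A_i$ be the component containing $c_i$, and let $U$ be the union of $A_1,A_2,A_3$ and the component containing $c$. There are $p-2$ other components. In case (b), let $U=\mathcal V$ and split the cycle into three arcs $A_1,A_2,A_3$.

Let $Q_i$ be the projection for the $p$ connected blocks consisting of $A_i$, $U\setminus A_i$, and the other components. Let $Q_0$ be the projection with $U$ left whole. Then
$$Q_i=Q_0+\frac{u_iu_i^\top}{\|u_i\|^2},\qquad u_i=\frac{\mathbf 1_{A_i}}{|A_i|}-\frac{\mathbf 1_U}{|U|},\qquad u_i^\top u_j=-\frac1{|U|}\quad(i\ne j).$$
The product $Q_1Q_3Q_2$ fixes $\operatorname{ran}Q_0$ and multiplies $u_1$ by a product of three negative numbers. So (5) holds with $Q=Q_1$ and $Y=Q_3Q_2$.

In case (c), label the odd cycle $1,\dots,m$. With indices modulo $m$, put $u_i=e_i-e_{i+1}$ and $Q_i=I-u_iu_i^\top/2$. Orient the hyperplane $u_i^\perp$ by its normal $u_i$. The determinant of $Q_{i+1}:u_i^\perp\to u_{i+1}^\perp$ is the cosine of the angle between the normals, which is $-1/2$. So $Q=Q_1$ and $Y=Q_m\cdots Q_2$ give $\delta=(-1/2)^m<0$.

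*Step 4: independent schedules.* If $w_{ij}>0$, then $I-L_{ij}=\lim_{t\to\infty}e^{-tL_{ij}}$ belongs to $\bar{\mathcal S}$. Acting on rows, it sends $e_i^\top$ to $e_j^\top$ and fixes the other unit rows. Place $p$ tokens on distinct nodes. When $j$ is empty, view this matrix as moving a token from $i$ to $j$.

Such a move can be reversed, as is known in multi-agent path finding [16]. Suppose that $j$ is occupied and $i$ is empty. By strong connectivity, the move $i\to j$ lies on a directed cycle of allowed moves, say of length $l$. Advance each token on that cycle by one step, except the token at $j$, working backward from the empty node. Then advance all tokens on the cycle $l-1$ times. The token from $j$ is now at $i$, and all others are back in place.

Tokens can therefore move in both directions along the edges of $G$. In each case, some set $S$ of $p$ nodes admits an odd permutation of its tokens:

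- In (a), occupy $c_1,c_2$, leave $c,c_3$ empty, and exchange the two tokens using the empty nodes.
- In (b), move the two tokens around the cycle until they have exchanged places.
- In (c), move the single empty node once around the odd cycle. This permutes $m-1$ tokens cyclically, which is an odd permutation.

Let $Y$ be the corresponding product, so that $(Yx)_i=x_{\pi(i)}$ for $i\in S$, with $\pi$ odd. By strong connectivity, there is a branching $B$ with root set $S$. Let $L_B$ be its Laplacian with unit weights. Then $Q=\lim_{t\to\infty}e^{-tL_B}$ copies the value at each root to its descendants, and is a projection of rank $p$. In the coordinates $x|_S$ on its range, $QY$ is the permutation $\pi$. Hence $\delta=-1$. ∎

### B. Proof of Lemma 2

Convexity and $\Gamma_1=0$ give $\gamma\le\Gamma_\kappa/(\kappa-1)$. For the converse, let $\mathcal A$ be the closure of the set of profiles of vibrations in $\mathcal U$. It is compact, since $0\le\Gamma_p\le\operatorname{tr}L$.

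*Claim.* For every $\Gamma\in\mathcal A$ and $2\le p<\kappa$, there is $\Gamma'\in\mathcal A$ with $\Gamma'\ge\Gamma$ entrywise and $2\Gamma'_p=\Gamma'_{p-1}+\Gamma'_{p+1}$.

The claim implies the lemma. Given $\Gamma\in\mathcal A$, choose $\Gamma^\circ\ge\Gamma$ in $\mathcal A$ with the largest sum of entries. Applied to $\Gamma^\circ$, the claim can only return $\Gamma^\circ$ itself. So $\Gamma^\circ$ is affine on $\{1,\dots,\kappa\}$, and
$$\Gamma_2^\circ=\frac{\Gamma^\circ_\kappa}{\kappa-1}\ge\frac{\Gamma_\kappa}{\kappa-1}.$$

By compactness, it suffices to prove the claim when $\Gamma$ is the profile of a vibration in $\mathcal U$. Let its weights, period, and transition matrix be $a(t)$, $T$, and $\Phi$. If $|\mu_p|=|\mu_{p+1}|$, take $\Gamma'=\Gamma$. Otherwise, $F(\Phi)$ has the dominant real eigenvalue $\mu_2\cdots\mu_p$. Choose right and left eigenvectors $\xi,\eta$ with $\eta\xi=1$.

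Take the schedule from Lemma 1, slow it down until its weights are at most $w_{ij}$, and let $\tau$ be its duration. For $s\in[0,\tau]$, let $R_s$ and $c(s)$ be its transition matrix and cost up to time $s$. Then
$$\eta F(R_0)\xi=1,\qquad \eta F(R_\tau)\xi<0.$$

For large even $m$, let $\Phi_{m,s}$ be the transition matrix over $[0,T]$ of the nonnegative weights
$$a_{ij}(t)\Big(1-\frac{c_{ij}(s)}{mTw_{ij}}\Big).$$
The matrix $Y_{m,s}=R_s\Phi_{m,s}^m$ comes from a schedule of cost exactly $mTw$ and duration $mT+s$. Rescale this schedule to duration $mT$. The scaling factor tends to $1$, so for large $m$ the resulting vibration belongs to $\mathcal U$ for every $s$.

As $m\to\infty$, we have $\Phi_{m,s}\to\Phi$ uniformly in $s$. Let $\nu_{m,s}$ be the dominant eigenvalue of $F(\Phi_{m,s})$. It is real, its spectral projection converges to $\xi\eta$, and the spectral gap persists. Therefore
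$$\nu_{m,s}^{-m}F(Y_{m,s})\longrightarrow F(R_s)\xi\eta .$$
The limit has rank one and trace $\eta F(R_s)\xi$. For large even $m$, it follows that $F(Y_{m,0})$ has a positive dominant eigenvalue and $F(Y_{m,\tau})$ has a negative one.

A dominant eigenvalue of a continuous family of real invertible matrices is real, nonzero, and continuous. Hence dominance fails at some $s_m\in[0,\tau]$. This means that the eigenvalues of $Y_{m,s_m}$ satisfy $|\mu_p|=|\mu_{p+1}|$, so its profile has zero second difference at $p$.

Finally, fix $q\in\{1,\dots,n\}$ and $\delta>0$. Choose an operator norm in which $\|\wedge^q\Phi\|<\rho(\wedge^q\Phi)+\delta$. For large $m$ and all $s$,
$$\rho(\wedge^qY_{m,s})\le\|\wedge^qR_s\|\,\big(\rho(\wedge^q\Phi)+\delta\big)^m .$$
The first factor is bounded in $s$. Thus every limit point $\Gamma'$ of the profiles of $Y_{m,s_m}$ satisfies $\Gamma'\ge\Gamma$, which proves the claim. ∎

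### C. Proof of Lemma 3

We use the standard comparison principle for linear systems. If $A_{ii}(t)\le M_{ii}(t)$ and $|A_{ij}(t)|\le M_{ij}(t)$ for $i\ne j$, then the transition matrix of $M$ bounds that of $A$ entrywise in modulus. Moreover, passing to a principal submatrix of $M$ cannot increase the growth rate.

*A positive system.* The $p$th exterior power of (2) has coordinates indexed by the $p$-subsets $S\subseteq\mathcal V$. Its generator has diagonal entries $-\sum_{i\in S}d_i(t)$, where $d_i(t)=\sum_ja_{ij}(t)$. For $i\in S$ and $j\notin S$, its entry in position $(S,(S\setminus\{i\})\cup\{j\})$ is $(-1)^la_{ij}(t)$. Here $l$ counts the elements of $S$ strictly between $i$ and $j$. All other entries vanish.

Let $M_p(t)$ be the same matrix with the factors $(-1)^l$ removed. Let $e^{-T\sigma_p}$ be the spectral radius of its transition matrix over a period. Comparison gives $\sigma_p\le\Gamma_p$. In the following cases, the two generators agree up to a constant diagonal change of signs, so equality holds.

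- $G$ is a path, labeled in order, and $p$ is arbitrary. Here $l=0$.
- $G$ is a cycle, labeled in order, and $p$ is odd. Here $l\in\{0,p-1\}$.
- $G$ is bipartite and $p=n-1$. Here $l=|i-j|-1$. Multiply the coordinate $\mathcal V\setminus\{j\}$ by $(-1)^j\epsilon_j$, where $\epsilon_j=\pm1$ records the side of $j$.
- $p=n$.

In particular, $\Gamma_\kappa=\sigma_\kappa$ for every $G$.

*The reciprocal bound.* Here $M_\kappa(t)$ is symmetric. Its time average has largest eigenvalue $-(\lambda_1+\dots+\lambda_\kappa)$. Let $u$ be a corresponding unit eigenvector. The solution of $\dot z=M_\kappa(t)z$ with $z(0)=\mathbf 1$ stays positive. Pairing the terms $(S,S')$ and $(S',S)$ and using the arithmetic–geometric mean inequality, we get
$$\frac d{dt}\sum_Su_S^2\log z_S=\sum_{S,S'}(M_\kappa)_{SS'}\,u_S^2\frac{z_{S'}}{z_S}\ \ge\ u^\top M_\kappa(t)u .$$
Hence $\max_Sz_S(mT)\ge e^{-mT(\lambda_1+\dots+\lambda_\kappa)}$ for all $m$, and $\sigma_\kappa\le\lambda_2+\dots+\lambda_\kappa$.

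*The general bound for paths and cycles.* Fix disjoint nonempty sets $X_1,\dots,X_p$. Restrict $M_p(t)$ to the sets $S$ with one node in each $X_q$. Every row sum of this submatrix is at least
$$-\sum_q\ \sum_{i\in X_q,\,j\notin X_q}a_{ij}(t).$$
Comparison and integration over a period give $\sigma_p\le\sum_q\operatorname{in}(X_q)$. Thus $\sigma\le h$, and it remains to show that $\sigma$ is convex.

For a path, $\sigma=\Gamma$ is convex. For a cycle, reverse the signs of the entries $(1,n)$ and $(n,1)$ of $L(t)$. Let $\tilde\Phi$ be the resulting transition matrix, and put $\tilde\Gamma_p=-T^{-1}\log\rho(\wedge^p\tilde\Phi)$. This sequence is convex, is at least $\sigma$, and equals $\sigma$ at even $p$. Given $2\le p\le n-1$, let $g$ be whichever of $\Gamma,\tilde\Gamma$ agrees with $\sigma$ at $p\pm1$. Then
$$2\sigma_p\le2g_p\le g_{p-1}+g_{p+1}=\sigma_{p-1}+\sigma_{p+1}.$$
So $\sigma\le\hat h$ in both cases.

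*The general bound for other graphs.* If $\kappa=n$, then $\Gamma_n=\operatorname{tr}L=\hat h(n)$. Let $\kappa=n-1$, and index each set by its missing node. The matrix $K(t)=M_{n-1}(t)+\operatorname{tr}L(t)\,I$ has entries $K_{jj}=d_j(t)$ and $K_{ji}=a_{ij}(t)$. Its growth rate is $\beta=\operatorname{tr}L-\sigma_{n-1}$. Comparison with a diagonal entry gives $d_j\le\beta$.

For nonempty $X$, let $L_X(t)$ be the Laplacian of the subnetwork induced on $X$. The principal submatrix of $K(t)$ on $X$ dominates $L_X(t)^\top$. The system $\dot z=L_X(t)^\top z$ has one Floquet multiplier equal to $1$, and the product of all its multipliers is $e^{Tw(X)}$. Hence $w(X)\le(|X|-1)\beta$.

For disjoint nonempty $X_1,\dots,X_p$, these inequalities give
$$\operatorname{tr}L-\sum_q\operatorname{in}(X_q)=\sum_qw(X_q)+\sum_{i\notin\bigcup_qX_q}d_i\ \le\ (n-p)\beta.\tag{6}$$
The affine function $p\mapsto\operatorname{tr}L-(n-p)\beta$ therefore lies below $h$, and so below $\hat h$. At $p=n-1$, this reads $\sigma_{n-1}\le\hat h(n-1)$. ∎

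To obtain (3), note that $\operatorname{tr}L-\hat h(n-1)$ is the least $\beta$ for which (6) holds for all families. The conditions $d_i\le\beta$ and $w(X)\le(|X|-1)\beta$ suffice for this. They are also necessary: take all singletons except $\{i\}$, or take $X$ together with the singletons outside it.

### D. Proof of Lemma 4

We use Edmonds' theorem [17]: *a directed multigraph has $q$ edge-disjoint spanning trees directed away from a node $o$ if and only if every nonempty node set not containing $o$ has at least $q$ incoming edges.* The choice of roots below is a standard submodularity argument; see [18].

Choose a supporting line of $\hat h$ at $\kappa$, so that
$$h(p)\ge\hat h(\kappa)+\alpha(p-\kappa),\qquad 1\le p\le n.\tag{7}$$
Strong connectivity gives $h(p)>0$ for $p\ge2$, so $\hat h(\kappa)>0$. Taking $p=1$ shows that $\alpha>0$.

For a large integer $J$, form the multigraph with $\lfloor Jw_{ij}\rfloor$ edges from $j$ to $i$. Let $\operatorname{in}_J$ count incoming edges, and put $q=\lfloor J\alpha\rfloor\ge1$. Add a node $o$ with $m_i\ge0$ edges to each $i$, and write $m(X)=\sum_{i\in X}m_i$. Choose the integer vector $m$ minimal subject to
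$$m(X)+\operatorname{in}_J(X)\ge q\qquad(\emptyset\ne X\subseteq\mathcal V).$$

Call $X$ *tight* if equality holds. By minimality, each $i$ with $m_i>0$ lies in a tight set. Such an $i$ exists, because $m(\mathcal V)\ge q$. The left side is submodular, so the union of two intersecting tight sets is tight. The maximal tight sets $X_1,\dots,X_p$ are therefore disjoint, and
$$m(\mathcal V)=pq-\sum_{l=1}^p\operatorname{in}_J(X_l).$$

Apply Edmonds' theorem and delete $o$. We obtain edge-disjoint branchings $B_1,\dots,B_q$ with $c_1,\dots,c_q$ roots, where $\sum_lc_l\le m(\mathcal V)$. By (7),
$$\sum_{l=1}^q(\kappa-c_l)\ \ge\ q(\kappa-p)+Jh(p)-O(1)\ \ge\ J\hat h(\kappa)-O(1),$$
with rounding errors bounded independently of $J$.

The unit-weight Laplacian $L_{B_l}$ is triangular after relabeling, with $c_l$ zeros and $n-c_l$ ones on its diagonal. Hence $\|\wedge^\kappa e^{-\tau L_{B_l}}\|$ is at most $e^{-\tau(\kappa-c_l)}$ times a polynomial in $\tau$.

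Activate each branching in turn, with unit weights, for time $\tau$. Then apply the nonnegative weights $Jw-\sum_l\mathbf 1_{B_l}$ for time $\tau$. This last transition matrix is stochastic, so its exterior powers are bounded. The total cost is $J\tau w$, and the corresponding vibration satisfies
$$\liminf_{\tau\to\infty}\Gamma_\kappa\ \ge\ \frac1J\sum_l(\kappa-c_l)\ \ge\ \hat h(\kappa)-O(1/J).$$
Letting $J\to\infty$ proves the lemma. ∎

### E. Proof of Theorem 3

The manifold $\mathcal M$ is exponentially stable if and only if (4) decays exponentially, uniformly in $\psi(0)$. Necessity follows by differentiating the flow at points of $\mathcal M$. For sufficiency, choose a multiple of the period at which the transition matrix of (4) has norm at most $1/4$ for all $\psi(0)$. The corresponding nonlinear map is smooth and preserves the compact manifold $\mathcal M$. It therefore at least halves the distance to $\mathcal M$ in a neighborhood, and Grönwall's inequality covers the intermediate times.

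Next, suppose that cluster $k$ has a vibration with rate greater than $g_k$. For any large $T$, repeat as many full periods as fit in $[0,T]$, and use the static weights for the remaining time. This schedule has cost $Tw$, and its transition matrix satisfies
$$\|[\Phi_k]\|\le Ce^{-g_kT},\tag{8}$$
with $C$ independent of $T$. So all clusters can use a common period, with arbitrarily small loss of rate.

(i) Choose $\delta>0$ with $\chi+2\delta<\min_k\gamma_k^*$, and take $g_k=\chi+2\delta$. Compress the schedules in (8) into $[0,s]$, and switch the intra-cluster edges off on $(s,T]$. As $s\to0$, the transition matrix of (4) over $[0,T]$ converges, uniformly in $\psi(0)$, to
$$\Xi(T)\operatorname{blkdiag}([\Phi_1],\dots,[\Phi_r]).$$
This limit has norm at most $C'e^{-\delta T}$. Fixing a large $T$, and then a small $s$, gives a uniform contraction over every period.

(ii) The term $\sum_{\ell\ne k}\sum_{j\in\mathcal P_\ell}w_{ij}\cos(\psi_\ell-\psi_k)x_j$ is the same for all $i\in\mathcal P_k$, so it vanishes in the quotient. System (4) splits into the blocks
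$$\dot x_k=-[L^{(k)}(t)]x_k-\sum_{\ell\ne k}b_{k\ell}\cos(\psi_\ell-\psi_k)\,x_k .$$
The last coefficient is scalar. The uniform growth rate of block $k$ is therefore $\chi_k-\gamma_k$, where $\gamma_k$ is the rate of the vibration in that cluster. Stability is equivalent to $\gamma_k>\chi_k$ for all $k$. By (8), this can be arranged exactly when $\gamma_k^*>\chi_k$ for all $k$.

All of these constructions preserve reciprocity. ∎
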